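\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tc}{\theta^{\circ}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Non-convergence of layer-wise training for rectifier networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With weight decay, the training objective of a rectifier network is strongly convex in each layer on each of finitely many pieces, so it can be decreased by solving one convex problem at a time. The resulting weights are known to have convergent subsequences. We determine at which depths the weights themselves must converge. With one hidden layer they always do. With any greater number of hidden layers they need not, and the failure survives perturbation of the data. For an open set of training problems, and for all but an arbitrarily small fraction of the initial points in a ball containing a local minimum, the weights rotate forever. They accumulate on a circle of non-stationary partial minima, and the prediction at a fixed test input keeps changing by a factor of more than $1.4$. This happens for exact, proximal and projected gradient updates, in greedy or cyclic order. Finally, the same mechanism shows that alternating minimization can fail to converge on the maximum of two strongly convex quadratics in six variables.
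\end{abstract}

\maketitle

\section{Introduction}

Training a neural network one layer at a time is a long-standing alternative to backpropagation. For networks of rectified linear units (ReLUs), its appeal was explained by Rister and Rubin \cite{RR}. They divided the parameter space into finitely many pieces, on each of which the objective is convex in any one layer. They then studied iterated convex optimization, the algorithm which repeatedly solves these convex problems. Once the objective is regularized, the iterates have limit points, all with the same objective value, and each is a partial minimum relative to the interior of the piece. This was offered as a practical substitute for convergence. It leaves open whether training really settles on a single network.

There are good reasons to expect that it does. Weight decay makes every sub-problem strongly convex, so the steps are square summable. This excludes the cycling found by Powell \cite{Powell} and by Bolte and Pauwels \cite{BP}, in whose examples the steps do not tend to zero. Moreover, the objective is semialgebraic, and for such functions the {\L}ojasiewicz inequality gives convergence of many block methods \cite{ABRS,ABS,XY,BST}. However, these theorems require each non-smooth term to involve only one block, whereas a rectifier in the second layer depends on two. They have been applied to deep networks after introducing auxiliary variables and penalties, which changes the objective \cite{Zeng,XBX}. The layer-wise structure of the original objective remains a subject of current work \cite{Fatemi}. A shared non-smooth term has long been known to make block methods stop at the wrong point \cite{Warga}, but stopping is still convergence.

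This article shows that the answer depends on depth. With one hidden layer, the known arguments can be adapted to prove convergence. Our main result, theorem \ref{thm:main}, is that convergence fails at every greater depth. The failure occurs for an open set of datasets and for most initial points in a ball containing a local minimum. It is not cured by changing the order of the layers, adding proximal terms, or allowing moves to adjacent pieces. The limit points agree on the training data but compute substantially different functions, so equality of their objective values is not a substitute for convergence. By contrast, the proximal method applied to all layers at once converges on the same objective \cite{ABS}.

The cause is an interaction between a symmetry and a boundary. Three neurons which are active on all the data can be rotated among themselves, and the rotation undone in the next layer, without changing the error or the weight decay. This symmetry persists when the data are perturbed. On a boundary between pieces, single-layer moves reach only some of the directions along the boundary. In our example they can make progress in the remaining direction only by rotating, and the progress per turn tends to zero. The angle then grows like $\log k$, while the objective approaches its limit like $1/k$. The mechanism is not special to networks. In section \ref{sec:convex} we apply it to a function which is jointly strongly convex and has only two quadratic pieces.

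The closest earlier result known to us is in sub-Riemannian geometry. Dinh, Kurdyka and Orro \cite{DKO} showed that the gradient flow of a polynomial, projected onto a field of planes, can accumulate on a closed curve, and that in their setting this is exceptional. We use the same point of view. Here the planes are imposed by the layers, the steps are discrete, and the symmetry makes the phenomenon stable.

\section{Preliminary material}

We first fix the objective and the algorithms. All norms are Euclidean, and $a\asymp b$ means that $a/b$ lies between two positive constants.

\begin{definition}
A \textbf{network} $N_\theta$ with $L$ hidden layers is a composition of $L$ maps $h\mapsto[Wh+b]_+$ followed by a real-valued affine map. The parameters $\theta$ form $L+1$ \textbf{blocks}, one for each layer. Given a dataset $\mathcal D$ and $\lambda>0$, the \textbf{objective} is
\begin{equation}\label{eq:objective}
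f(\theta)=\sum_{(x,y)\in\mathcal D}\bigl(N_\theta(x)-y\bigr)^2+\lambda\|\theta\|^2 .
\end{equation}
\end{definition}

A \textbf{piece} is the closed set obtained by prescribing a weak sign for every hidden pre-activation at every training input. Its \textbf{cross-sections} are obtained by fixing all blocks but one. As in \cite{RR}, they are convex polyhedra, and $f$ is a $2\lambda$-strongly convex quadratic on each. A \textbf{partial minimum} on a piece is a point which minimizes $f$ on every cross-section through it.

\begin{definition}\label{def:lco}
Let $\beta\ge0$ and $T\ge1$. \textbf{Layer-wise convex optimization} with constants $(\beta,T)$ is any sequence constructed as follows. At step $k$, choose a piece containing $\theta_k$, a block, and a symmetric matrix $0\preceq A_k\preceq\beta I$. Let $\theta_{k+1}$ minimize
\begin{equation}\label{eq:sub}
f(\theta)+\tfrac12\langle A_k(\theta-\theta_k),\theta-\theta_k\rangle
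\end{equation}
on the corresponding cross-section through $\theta_k$. The blocks must be chosen by one of two rules. Under the \textbf{periodic} rule, every block is chosen at least once in any $T$ consecutive steps. Under the \textbf{greedy} rule, $A_k=0$ and we choose a block giving the smallest objective.
\end{definition}

The greedy rule on a fixed piece is the iterated convex optimization of \cite{RR}. Taking $A_k=\beta I$ gives proximal alternating minimization. Subtracting from this the Hessian of $f$ on the cross-section gives a projected gradient step, when $\beta$ is large enough. In every case strong convexity implies
\begin{equation}\label{eq:decrease}
f(\theta_{k+1})\le f(\theta_k)-\lambda\|\theta_{k+1}-\theta_k\|^2 .
\end{equation}
Thus the sequence is bounded and its steps tend to zero.

\section{Networks with a single hidden layer}

With one hidden layer, the inequalities defining a piece involve only one block. The following theorem adapts the argument of \cite{ABRS,ABS,XY}, and we include it to locate the threshold.

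\begin{theorem}\label{thm:shallow}
If $L=1$, then layer-wise convex optimization has finite length. It converges to a stationary point of $f$ restricted to some piece.
\end{theorem}

\begin{proof}
Let $v$ denote the output block. Each piece $S$ is the product of a polyhedral cone with the whole space of $v$. Let $f_S$ equal $f$ on $S$ and $+\infty$ elsewhere, so that $\partial f_S$ is the gradient of a polynomial plus the normal cone of $S$. Note that $\nabla_vf$ does not depend on the piece and is Lipschitz on bounded sets.

We claim there are times $k_0<k_1<\dots$ with bounded gaps, and pieces $S_j$, such that
\begin{equation}\label{eq:relative}
\operatorname{dist}\bigl(0,\partial f_{S_j}(\theta_{k_j})\bigr)\le C\ell_j,
\qquad \ell_j=\bigl(f(\theta_{k_{j-1}})-f(\theta_{k_j})\bigr)^{1/2}.
\end{equation}
Take $k_j$ just after an update of the hidden layer, and let $S_j$ be the piece used. By \eqref{eq:decrease}, the path from time $k_{j-1}$ to $k_j$ has length $O(\ell_j)$. The optimality condition for \eqref{eq:sub} then bounds the hidden component in \eqref{eq:relative}. Under the periodic rule, take gaps between $T$ and $2T$. The output block is updated in each gap, after which $\nabla_vf=O(\ell_j)$, and this persists until time $k_j$. Under the greedy rule, a second consecutive update of $v$ gains nothing and may be counted as a hidden update, so the gaps can be at most two. Before each hidden update, $\|\nabla_vf\|^2$ is at most a constant times the gain from that update, since otherwise $v$ would have been chosen. This proves the claim.

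Let $f_\infty=\lim f(\theta_k)$. We may assume this value is never attained, as otherwise the sequence is eventually constant. By the {\L}ojasiewicz inequality \cite{BDL} and compactness, there is an $a\in(0,1)$ such that
\[
(f(\theta)-f_\infty)^a\le C\operatorname{dist}(0,\partial f_S(\theta))
\]
for each of the finitely many pieces $S$, whenever $\theta\in S$ lies in a fixed bounded set and $f(\theta)-f_\infty$ is small and positive. Put $\varphi_j=(f(\theta_{k_j})-f_\infty)^{1-a}$. Concavity and \eqref{eq:relative} give $\ell_{j+1}^2\le C'\ell_j(\varphi_j-\varphi_{j+1})$ for large $j$. Hence $2\ell_{j+1}\le\ell_j+C'(\varphi_j-\varphi_{j+1})$, and $\sum\ell_j<\infty$. Finally, pass to the limit in \eqref{eq:relative} along a subsequence on which $S_j$ is constant.
\end{proof}

\section{Block descent under a shared constraint}\label{sec:block}

In a deeper network, a boundary between pieces is given by equations involving several blocks. In this section we study descent on such a boundary, in the presence of a symmetry.

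Let $E=E_1\oplus\dots\oplus E_m$ be an orthogonal decomposition of a Euclidean space into blocks. Let $G$ be $SO(2)$ or $SO(3)$, with Lie algebra $\mathfrak g$ and dimension $q$, acting on $E$ by orthogonal maps which preserve each block. Let $F_p:E\to\R$ and $c_p:E\to\R^q$ be $G$-invariant, and jointly smooth in $\theta$ and a finite-dimensional parameter $p$. We assume that $c_p$ depends only on the first two blocks. The subscript $p$ will usually be omitted. Put
\[
M=\{\theta:c(\theta)=0\},\qquad
D(\theta)=\bigoplus_{i=1}^m\bigl(E_i\cap\ker dc(\theta)\bigr).
\]
Let $g(\theta)$ be the orthogonal projection of $\nabla F(\theta)$ onto $D(\theta)$, with components $g_i\in E_i$. This is the part of the gradient which single-block moves on $M$ can detect.

\begin{definition}
A point $\tc\in M_0$ with trivial stabilizer is a \textbf{pivot} if the following hold at $p=0$.
\begin{enumerate}
\item[(A1)] The derivative $dc(\tc)$ maps each of $E_1$ and $E_2$ onto $\R^q$.
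\item[(A2)] The point $\tc$ is critical for $F|_M$. The Hessian of $F|_M$ there is positive semidefinite, with kernel $\mathfrak g\tc$.
\item[(A3)] The space $D(\tc)\cap\mathfrak g\tc$ is a line.
\end{enumerate}
We write $\sigma=\Omega^\circ\tc$ for a unit vector on this line, and $\Gamma$ for the closed curve $s\mapsto\exp(s\Omega^\circ)\tc$.
\end{definition}

We work near the orbit $G\tc$, and let $d(\theta)$ be the distance to it. By (A1), $M$ is a manifold there, and $D$ is a smooth equivariant field of tangent subspaces with $\dim D=\dim M-q$. A zero $\theta$ of $g$ on $M$ is \textbf{regular} if $dg$ maps $\mathrm T_\theta M$ onto $D(\theta)$, or equivalently has kernel $\mathfrak g\theta$. It is \textbf{jammed} if it is not critical for $F|_M$.

\begin{definition}
Fix $C_0$ and $T$. A finite or infinite sequence in $M$ is \textbf{admissible} if each step changes one block, $F$ never increases, and
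\[
\|\theta_{k+1}-\theta_k\|\le C_0\rho_k,\qquad
F(\theta_{k+T})\le F(\theta_k)-\rho_k^2/C_0
\]
whenever these terms exist, where $\rho_k=\|g(\theta_k)\|$. A \textbf{sweep} consists of the $T$ steps starting at a multiple of $T$.
\end{definition}

Before proceeding we need coordinates. Let $R(\theta)\in G$ be such that $R(\theta)\tc$ is the point of the orbit nearest to $\theta$. Let $D^\circ=D(\tc)$, and let $H$ be the Hessian in (A2), compressed to an operator on $D^\circ$. Its kernel is $\R\sigma$. By (A3), $D^\circ+\mathfrak g\tc$ is a hyperplane in $\mathrm T_{\tc}M$, with a unit normal $\nu$. Define invariant functions $\xi\in D^\circ\cap\sigma^\perp$ and $e,\tau,Q\in\R$ by
\[
\operatorname{Proj}_{D^\circ}(R^{-1}g)=H\xi+e\sigma,\qquad
\tau=\langle\nu,R^{-1}\theta-\tc\rangle,\qquad
Q=\tfrac12\langle H\xi,\xi\rangle .
\]
Then $\|g\|\asymp\|\xi\|+|e|$ and $Q\asymp\|\xi\|^2$. At $p=0$ and $\theta=\tc$ we have, for $\delta\in D^\circ$,
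\begin{equation}\label{eq:differentials}
d\xi(\delta)=\delta-\langle\delta,\sigma\rangle\sigma,\qquad
de(\delta)=d\tau(\delta)=0,\qquad d\tau(\nu)=1 .
\end{equation}
Thus $(\xi,\tau)$ are coordinates on $M/G$ in a fixed small compact box, for all small $p$. We consider only those zeros of $g$ which lie in this box.

For the rest of the section, $\eta$ is sufficiently small, $\|p\|\le\eta^2$, and $(\theta_k)$ is admissible with $\|\theta_0-\tc\|\le\eta$. Unless stated otherwise, constants do not depend on $\eta$, $p$ or the sequence. Since $g$ is Lipschitz, $\rho_l=O(\rho_k)$ for $k\le l\le k+T$.

Our first lemma says that the axis of rotation barely moves, however long the sequence may be.

\begin{lemma}\label{lem:axis}
The sequence stays within $O(\eta)$ of $\Gamma$. Moreover, there is a smooth non-vanishing map $\Omega$ into $\mathfrak g$, equivariant under conjugation, such that $\Omega(\theta_k)$ converges whenever the sequence is infinite.
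\end{lemma}

\begin{proof}
By (A2), $F$ is a strongly convex function of $(\xi,\tau)$ in the box. Let $F_{\min}$ be its minimum, so that $F(\theta_0)-F_{\min}=O(\eta^2)$. Since $F$ decreases and each step has length $O(d+\|p\|)$, induction gives $d(\theta_k)=O(\eta)$. We also obtain $\sum\rho_k^2=O(\eta^2)$.

Let $\sigma(\theta)$ be the unit vector near $R\sigma$ which spans the kernel of $d\xi$ in $D(\theta)$. Put
\[
\omega=R^{-1}dR(\sigma(\theta)),\qquad \Omega=R\omega R^{-1},\qquad
\alpha=|d\tau(\sigma(\theta))| .
\]
The function $\omega$ is invariant, and equals $\Omega^\circ+O(\eta)$ on the sequence. In the derivative of $\Omega$ along $\sigma(\theta)$, the two terms coming from $R$ cancel, because $[\omega,\omega]=0$. Since $\omega$ is a function of $(\xi,\tau)$, this derivative is $O(\alpha)$.

We can bound $\alpha$ as follows. Every bounded vector $\delta\in D(\theta)$ satisfies
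\[
F_\xi\,d\xi(\delta)+F_\tau\,d\tau(\delta)=O(\|g\|).
\]
Taking $\delta=\sigma(\theta)$ gives $\alpha F_\tau=O(\|g\|)$. Since $d\xi$ has a bounded right inverse on $D(\theta)$, we then get $\alpha F_\xi=O(\|g\|)$ as well. By strong convexity,
\begin{equation}\label{eq:alpha}
\alpha\sqrt{F-F_{\min}}=O(\|g\|).
\end{equation}

On $D(\theta)$ we may write $d\Omega=Y(\theta)\,d\xi+d\Omega(\sigma(\theta))\langle\sigma(\theta),\cdot\rangle$, with $Y$ smooth. A single-block step between points of $M$ lies within $O(\rho_k^2)$ of $D(\theta_k)$, and $\xi=O(\rho_k)$ at both of its ends. Therefore $\Omega-Y\xi$ changes by $O(\alpha\rho_k+\rho_k^2)$ in one step. During a sweep starting at $k$, the value of $\alpha$ changes by $O(\rho_k)$. By \eqref{eq:alpha} and admissibility, the total variation of $\Omega-Y\xi$ in that sweep is
\[
O\Bigl(\sqrt{F(\theta_k)-F_{\min}}-\sqrt{F(\theta_{k+T})-F_{\min}}+\rho_k^2\Bigr).
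\]
These bounds sum to $O(\eta)$, and an incomplete last sweep contributes $O(\eta)$. Hence $\Omega(\theta_k)=\Omega^\circ+O(\eta)$. For an infinite sequence $\xi\to0$, so $\Omega(\theta_k)$ converges.

Finally, we have shown that $R\Omega^\circ R^{-1}=\Omega^\circ+O(\eta)$. In $SO(2)$ or $SO(3)$ this puts $R$ within $O(\eta)$ of $\exp(\R\Omega^\circ)$, so $\theta_k$ is within $O(\eta)$ of $\Gamma$.
\end{proof}

We may now define $s_k$ to be the arclength coordinate of the point of $\Gamma$ nearest to $\theta_k$, lifted to $\R$ along the sequence. Subscripts on $Q$, $e$ and $\tau$ denote their values at $\theta_k$.

\begin{lemma}\label{lem:cone}
In a sweep starting at $k$, the values of $e$ and $\tau$ change by $O(\eta\rho_k)$, and
\begin{equation}\label{eq:energy}
Q_{k+T}-Q_k+e_k(s_{k+T}-s_k)\le-\rho_k^2/(2C_0).
\end{equation}
There are constants $K>0$ and $\kappa\in(0,1/2)$ with the following property, where $\K=\{\theta\in M:Q<Ke^2\}$. If $\theta_k\notin\K$, then $Q_{k+T}\le(1-\kappa)Q_k$. If $\theta_k\in\K$, then $\theta_{k+T}\in\K$ and $e_{k+T}=(1+O(\eta))e_k$.
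\end{lemma}

\begin{proof}
Consider a step from $\theta$ to $\theta'$ in block $i$. Let $\rho=\|g(\theta)\|$, and let $\delta$ be the projection of $R^{-1}(\theta'-\theta)$ onto $D^\circ$. This projection changes the vector by $O(\eta\rho)$. By \eqref{eq:differentials} and lemma \ref{lem:axis}, the increments of $\xi$, $s$, $e$ and $\tau$ are respectively
\[
\delta-\langle\delta,\sigma\rangle\sigma,\qquad\langle\delta,\sigma\rangle,\qquad0,\qquad0,
\]
each with an error of $O(\eta\rho)$. Join $\theta$ to $\theta'$ by a curve in $M\cap(\theta+E_i)$ with velocity $\theta'-\theta+O(\rho^2)$. The velocity lies in $D$, so the derivative of $F$ along the curve is its inner product with $g$. Integrating,
\begin{align}
F(\theta')-F(\theta)&=\langle H\xi+e\sigma+\tfrac12H\delta,\delta\rangle+O(\eta\rho^2)\nonumber\\
&=Q'-Q+e(s'-s)+O(\eta\rho^2).\label{eq:increment}
\end{align}
Summing over the sweep and using admissibility gives \eqref{eq:energy}.

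Now $s_{k+T}-s_k=O(\rho_k)$, so \eqref{eq:energy} implies $Q_{k+T}\le Q_k-\rho_k^2/(4C_0)+O(e_k^2)$. Since $Q_k=O(\rho_k^2)$, we can choose $\kappa$ and $K$ so that
\[
Q_{k+T}\le(1-2\kappa)Q_k+\kappa Ke_k^2 .
\]
This proves the assertion outside $\K$. Inside $\K$ we have $\rho_k\asymp|e_k|$, whence $e_{k+T}=(1+O(\eta))e_k$ and $Q_{k+T}\le(1-\kappa)Ke_k^2<Ke_{k+T}^2$.
\end{proof}

Inequality \eqref{eq:energy} says that once $Q$ can no longer pay for the descent, the angle $s$ must move. We now show that near a jammed zero it moves without bound.

\begin{theorem}\label{thm:rotation}
Let $\theta^*$ be a regular jammed zero within $\eta$ of $\tc$.
\begin{enumerate}
\item[(a)] Suppose an infinite admissible sequence starts some sweep in $\K$ and approaches $G\theta^*$. Then $F(\theta_k)-F(\theta^*)\asymp1/k$, with constants depending on the sequence. Its limit points form an entire orbit of a circle subgroup of $G$, at Hausdorff distance $O(\eta)$ from $\Gamma$.
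\item[(b)] The set $\K^+=\{\theta\in\K:F(\theta)>F(\theta^*)\}$ has $\theta^*$ in its closure. An infinite admissible sequence starting in $\K^+$ sufficiently near $\theta^*$ starts every sweep in $\K^+$. It stays in any prescribed neighborhood of $G\theta^*$, and approaches this orbit.
\end{enumerate}
\end{theorem}

\begin{proof}
By regularity, $(\xi,e)$ are coordinates on $M/G$ near $\theta^*$. The differential of $F|_M$ at $\theta^*$ is non-zero, but it vanishes on $D(\theta^*)$. So the image of $D(\theta^*)$ in these coordinates is a proper subspace. By \eqref{eq:differentials}, it is a hyperplane $e=\langle a,\xi\rangle$ with $a=O(\eta)$. Consequently
\[
F-F(\theta^*)=\gamma\,(e-\langle a,\xi\rangle)+o(\|g\|)
\]
for some $\gamma\ne0$. On $\K$ near the orbit, this difference therefore has the sign of $\gamma e$. Its size is comparable to $\|g\|$ and to the distance from $G\theta^*$, with constants depending on $p$. Part (b) follows by induction from lemma \ref{lem:cone}, since $e$ keeps its sign, $F$ decreases, and $\rho_k\to0$.

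For part (a), put $\varphi_j=F(\theta_{jT})-F(\theta^*)$. For large $j$ we have just seen that $\varphi_j\asymp\rho_{jT}>0$. Admissibility and the first line of \eqref{eq:increment} give $\varphi_j-\varphi_{j+1}\asymp\varphi_j^2$. Thus $\varphi_j\asymp1/j$, and $\sum_j\rho_{jT}=\infty$.

Replacing $\sigma$ by $-\sigma$ if necessary, assume $e>0$ at the start of each late sweep. Divide \eqref{eq:energy} by $e_k$, and use $e_k\asymp\rho_k$ and $e_{k+T}=(1+O(\eta))e_k$. For a constant $\kappa'>0$ we obtain
\[
s_{k+T}+\frac{Q_{k+T}}{e_{k+T}}\le s_k+\frac{Q_k}{e_k}-\kappa'\rho_k+O(\eta\rho_k).
\]
The last term is absorbed when $\eta$ is small. Summing over sweeps shows that $s_k\to-\infty$.

By lemma \ref{lem:axis}, every limit point lies in the subset of $G\theta^*$ on which $\Omega$ takes one non-zero value $\Omega_\infty$. This subset is an orbit of the circle group $\exp(\R\Omega_\infty)$. As the steps tend to zero, the limit points form a closed connected set. If this set were a point or a proper arc, then $s$ would have a bounded continuous lift on a neighborhood of it, and $s_k$ would be bounded. So it is the whole orbit. It lies within $O(\eta)$ of $\Gamma$ by lemma \ref{lem:axis}. It also passes within $O(\eta)$ of every point of $\Gamma$, since $s_k\to-\infty$ with vanishing increments.
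\end{proof}

Our last result in this section shows that a sequence cannot get past the first zero of $g$ which it meets. All zeros have $\xi=0$, so their orbits are ordered by $\tau$.

\begin{theorem}\label{thm:capture}
Suppose $g$ has a zero, and let $\tau_-$ and $\tau_+$ be the least and greatest values of $\tau$ on its zeros. There is a constant $C_1$ such that, if $\tau_0>\tau_++C_1\eta^2$, then an infinite admissible sequence starts some sweep in $\K$ and approaches the orbit with coordinates $(0,\tau_+)$. The corresponding statement holds if $\tau_0<\tau_--C_1\eta^2$.
\end{theorem}

\begin{proof}
While sweeps start outside $\K$, we have $\rho_k\asymp\sqrt{Q_k}$, which decays geometrically. These sweeps have total length $O(\eta)$, and change $\tau$ by $O(\eta^2)$. Choose $C_1$ larger than the implied constant. If such sweeps continued forever, the sequence would converge to a zero with $\tau>\tau_+$. So some sweep starts in $\K$ with $\tau>\tau_+$.

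Regard $e$ as a function of $(\xi,\tau)$. It vanishes at $(0,\tau_+)$, and $e_\xi=O(\eta)$ by \eqref{eq:differentials}. Hence $e=O(\eta\|\xi\|+|\tau-\tau_+|)$, which on $\K$ gives $\rho_k=O(\tau_k-\tau_+)$. A sweep changes $\tau$ by $O(\eta\rho_k)$, which is less than $\tau_k-\tau_+$. Thus $\tau$ stays above $\tau_+$. Since $\rho_k\to0$, the only possible limit in $M/G$ is $(0,\tau_+)$.
\end{proof}

\section{Boundaries between pieces}\label{sec:boundaries}

So far the constraint $c=0$ has been imposed on the sequence. We now show that a rectifier can enforce it. This is an instance of active manifold identification \cite{HL}, for which we need uniform constants. Keep the setting of section \ref{sec:block}, and let
\begin{equation}\label{eq:model}
f=F+\sum_{j=1}^qw_j[c_j]_+ ,
\end{equation}
where the $w_j$ are invariant and smooth in $(p,\theta)$. Let $\mu\in\R^q$ be the Lagrange multiplier at the pivot, so that $\Lambda=F+\mu\cdot c$ has zero gradient at $\tc$ when $p=0$.

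\begin{definition}
The pivot is \textbf{sharp} if $0<\mu_j<w_j(\tc)$ for all $j$, and the Hessian of $\Lambda$ at $\tc$ is positive definite on each block.
\end{definition}

Write $f^\circ=f_0(\tc)$. Near the orbit of a sharp pivot we have, for some $\kappa_0>0$,
\begin{equation}\label{eq:sharp}
f\ge\Lambda+\kappa_0\|c\|,\qquad
\Lambda=f^\circ+O(d^2+\|p\|),\qquad
\nabla\Lambda=O(d+\|p\|).
\end{equation}
Comparing a point with its projection onto $M_0$ and using (A2), we see that $f_0-f^\circ$ is at least a positive multiple of $d^2$. By invariance, it follows that any neighborhood of $\tc$ contains a local minimum of $f_p$ for all sufficiently small $p$.

\begin{lemma}\label{lem:step}
Let $\tc$ be sharp and fix $\beta$. Let $d(\theta)$ and $\|p\|$ be sufficiently small, and let $0\preceq A\preceq\beta I$. Suppose that $\theta\in M$ or $i\in\{1,2\}$. Then the function
\[
\theta'\mapsto f(\theta')+\tfrac12\langle A(\theta'-\theta),\theta'-\theta\rangle
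\]
on $\theta+E_i$ has a local minimum $\theta'\in M$ with $\|\theta'-\theta\|\le C(\|g_i(\theta)\|+\|c(\theta)\|)$. If $\theta\in M$, then also $F(\theta')\le F(\theta)-\|g_i(\theta)\|^2/C$.

Consequently, a sequence of such steps on $M$, under the periodic or greedy rule, is admissible with a constant $C_0$ independent of $p$.
\end{lemma}

\begin{proof}
By (A1), there is a point $\tilde\theta\in M\cap(\theta+E_i)$ within $O(\|c(\theta)\|)$ of $\theta$. Choose $\tilde\mu$ near $\mu$ so that the gradient of $F+\tilde\mu\cdot c$ in block $i$ at $\tilde\theta$ equals $g_i(\tilde\theta)$. By sharpness, $f\ge F+\tilde\mu\cdot c$ nearby. Hence, for $\Delta$ in a fixed small ball of $E_i$,
\begin{equation}\label{eq:growth}
f(\tilde\theta+\Delta)\ge f(\tilde\theta)+\langle g_i(\tilde\theta),\Delta\rangle+\kappa_1\|\Delta\|^2 ,
\end{equation}
where $\kappa_1>0$. Let $\theta'$ minimize the function in the statement on this ball. Comparison with $\tilde\theta$ gives the bound on $\|\theta'-\theta\|$. In particular, $\theta'$ is interior.

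If $i>2$, then $\theta'\in M$ automatically. Otherwise, suppose $c_j(\theta')\ne0$. By (A1), we can move in block $i$ with bounded velocity, taking $c_j$ towards zero at unit rate while fixing the other components of $c$. The term $w_j[c_j]_+-\mu_jc_j$ then decreases at a rate bounded away from zero. The other terms of this form, the function $\Lambda$ and the quadratic term all change at rate $O(d(\theta)+\|p\|)$. This contradicts minimality, so $\theta'\in M$.

If $\theta\in M$, compare $\theta'$ with a point $\theta-tg_i+O(t^2\|g_i\|^2)$ of $M\cap(\theta+E_i)$, for a small fixed $t>0$. This gives the stated decrease. Admissibility under the greedy rule follows at once. Under the periodic rule, let $i_l$ be the block used at step $l$. Every block is used among the steps $k,\dots,k+T-1$. The step bound and Lipschitz continuity of $g$ therefore give $\rho_k=O\bigl(\sum_l\|g_{i_l}(\theta_l)\|\bigr)$, summed over those steps. The required decrease follows by the Cauchy--Schwarz inequality.
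\end{proof}

\section{Networks with multiple hidden layers}

We can now state the main result. The architecture has three inputs, and its hidden layers have widths $3,3,1,\dots,1$. All weights and biases are trained.

\begin{theorem}\label{thm:main}
Let $L\ge2$ and $\varepsilon>0$, and fix $(\beta,T)$. There exist a non-empty open set $\mathcal O$ of pairs $(\mathcal D,\lambda)$, with $\mathcal D$ consisting of twelve labeled points, a ball $B$ of parameters, and an open set $B'\subset B$ with $\operatorname{vol}B'\ge(1-\varepsilon)\operatorname{vol}B$, such that the following holds.

For every $(\mathcal D,\lambda)\in\mathcal O$, the ball $B$ contains a local minimum of $f$. Nevertheless, every layer-wise convex optimization with constants $(\beta,T)$ starting in $B'$ has these properties.
\begin{enumerate}
\item Its limit points form a circle of positive radius.
\item Each limit point is a partial minimum on every piece containing it, but $f$ has a negative directional derivative there.
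\item We have $f(\theta_k)-\lim_lf(\theta_l)\asymp1/k$.
\item For a fixed input $x$, the predictions $N_{\theta_k}(x)$ have two positive limit points with ratio greater than $1.4$.
\end{enumerate}
\end{theorem}

The proof consists of a construction and two lemmas.

Let $\Pi=\frac13\one\one^T$, let $Z$ be the cyclic shift $(Zz)_j=z_{j+1}$ on $\R^3$, and let $J=(Z-Z^T)/\sqrt3$. Every real circulant matrix has the form
\[
[u_0,u_1]=u_0\Pi+(\operatorname{Re}u_1)(I-\Pi)+(\operatorname{Im}u_1)J,
\qquad u_0\in\R,\ u_1\in\mathbb C .
\]
These matrices multiply componentwise, and their squared norm is $u_0^2+2|u_1|^2$. Our twelve inputs are the vectors $[1,\frac1{100}]z$, where $z$ runs over the cyclic shifts of
\[
z^0=(0,1,1),\quad z^1=(5,-1,-1),\quad z^2=(6,-2,-1),\quad z^3=(7,-1,-3).
\]

Write $U$ and $V$ for the first two weight matrices. For small $\chi$, let $\theta(\chi)$ have zero biases and layers of norm one. Its matrices $U$ and $V$ are positive multiples of $[1,10\exp(\chi)]$ and $[1,10\exp(-\chi)]$. Within each later layer, its weights are positive and equal. Put $\tc=\theta(0)$.

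The labels depend on a small number $\chi_*\ge0$. Let
\[
t_*=\bigl(3\,(1+200\exp(2\chi_*))\,(1+200\exp(-2\chi_*))\bigr)^{-1/2}.
\]
As $z^1,z^2,z^3$ are linearly independent, we can define $r_1,r_2,r_3$ by
\begin{equation}\label{eq:residuals}
\sum_{i=1}^3r_iz^i=-\Bigl(2+\frac{\lambda}{3t_*},\ \frac32,\ \frac32\Bigr).
\end{equation}
The shifts of $z^0$ receive the label $y_0=2t_*-1$. For $i\ge1$, the shifts of $z^i$ receive the label $y_i=t_*z^i_1-r_i$. We call these the \textbf{symmetric datasets}.

To deal with the biases, we temporarily multiply each of them by a number $\zeta$ inside the network, leaving the regularizer unchanged. The parameter $p$ consists of $\zeta$ and the deviation of all inputs and labels from the symmetric dataset with $\chi_*=0$. At $\zeta=0$ the biases appear only in the regularizer. They then vanish at all zeros of $g$, and add an independent positive definite term to the Hessian. We may thus ignore them until the final proof.

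Let $G=SO(3)$ act by $U\mapsto RU$ and $V\mapsto VR^T$, rotating the first bias along with $U$. Let $\Gamma$ be the orbit of $\tc$ under rotations about $\one$. On $\Gamma$, the first-layer pre-activations are positive multiples of $\Pi z+\frac1{10}R(I-\Pi)z$. All their entries are positive, since for each $z^i$ the mean of the entries exceeds $\frac1{10}\|(I-\Pi)z^i\|$. The second-layer pre-activations are positive multiples of $z$, and all later ones are positive.

Exactly three pre-activations therefore vanish on $\Gamma$. Let $c_j$ be that of second-layer neuron $j$ at the input with $z=\one-\e_j$. Let $F$ be the objective with the activation pattern fixed and these three rectifiers set to zero. Then $F$ and $c$ are $G$-invariant polynomials. Let $\gamma_j$ be the product of the weights from neuron $j$ to the output, and $o_j$ the prediction used by $F$ at the input just mentioned. In a fixed neighborhood of $\Gamma$, the true objective has the form \eqref{eq:model}, with
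\[
w_j=2\gamma_j(o_j-y)+\gamma_j^2c_j ,
\]
where $y$ is the label of that input. In particular, $w_j(\tc)=2\gamma_j$ at $p=0$.

For a symmetric dataset, $F$ and $M$ are also invariant under the map $\mathcal Z$ which cyclically shifts the inputs and the first two hidden layers together. Its fixed points have $U=[u_0,u_1]$, $V=[v_0,v_1]$ and equal weights in the third layer. At such a point, $c=0$ means that
\[
u_1v_1=100\,u_0v_0(1+\mathrm i\psi)
\]
for some real $\psi$. Define $\chi$ by $\exp(2\chi)=|u_1|v_0/(|v_1|u_0)$, and let $n_i$ be the squared norm of layer $i$. Then $(n_1,\dots,n_{L+1},\psi,\chi)$ are local coordinates on the fixed points in $M$, modulo rotation about $\one$.

The second layer computes $u_0v_0(I+\psi J)z$ before rectification. Put $t=\gamma_1u_0v_0$. Then $F=\Phi(t,\psi)+\lambda\sum n_i$, where
\begin{gather}
\Phi(t,\psi)=3(2t-y_0)^2+3\sum_{i=1}^3\Bigl(tz^i_1+t\psi\,\frac{z^i_2-z^i_3}{\sqrt3}-y_i\Bigr)^2,\nonumber\\
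t^2=\frac{n_1\cdots n_{L+1}}{3\bigl(1+40000(1+\psi^2)+400\sqrt{1+\psi^2}\cosh2\chi\bigr)} .\label{eq:gain}
\end{gather}
From \eqref{eq:residuals} we compute
\begin{equation}\label{eq:phi}
t_*\Phi_t(t_*,0)=-2\lambda,\qquad \Phi_\psi(t,0)=16\sqrt3\,t\,(t-t_*).
\end{equation}
At a fixed point of $\mathcal Z$, both $g$ and the gradient of $F|_M$ are fixed by $\mathcal Z$. To see whether they vanish, it is therefore enough to test them against fixed directions.

\begin{lemma}\label{lem:pivot}
For sufficiently small $\lambda>0$, the point $\tc$ is a sharp pivot, with associated curve $\Gamma$.
\end{lemma}

\begin{proof}
The stabilizer is trivial because $U$ is invertible. Write $c_j=\e_j^TVUx_j$. Its gradients in the first two blocks are $V^T\e_jx_j^T$ and $\e_j(Ux_j)^T$. Each triple is linearly independent, which is (A1).

An infinitesimal rotation with axis $a\in\R^3$ lies in $D^\circ$ exactly when $a\cdot(Ux_j\times V^T\e_j)=0$ for all $j$. The vectors $Ux_j$ and $V^T\e_j$ are non-zero, orthogonal, and in the span of $\one$ and $\e_j$. Their cross product is thus a non-zero multiple of $\one\times\e_j$. So the condition says $a\in\R\one$, which is (A3).

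Equations \eqref{eq:gain} and \eqref{eq:phi}, with $\chi_*=0$, show that the derivatives of $F$ in $n_i$, $\psi$ and $\chi$ vanish at $\tc$. Hence $\tc$ is critical for $F|_M$. To study the Hessian, let
\[
P=\operatorname{diag}(\gamma)\,VU\,[1,\tfrac1{100}].
\]
The error term of $F$ is a quadratic function $\Psi(P)$. Its Hessian is independent of $\lambda$, and is positive definite because $z^1,z^2,z^3$ span $\R^3$. By \eqref{eq:residuals}, its gradient with respect to row $j$ at $\tc$ is
\begin{equation}\label{eq:row}
-(\one-\e_j)-\frac{2\lambda}{3t_*}\,\e_j .
\end{equation}
On $M$, row $j$ of $P$ is orthogonal to $\one-\e_j$, so the first term makes no contribution there. The Hessian of $F|_M$ therefore equals $dP^T(\nabla^2\Psi)\,dP+\lambda X$, where $X$ does not depend on $\lambda$. Both terms vanish on $\mathfrak g\tc$. To obtain (A2) for small $\lambda$, it suffices to show that $X$ is positive definite on $\ker dP$ modulo $\mathfrak g\tc$.

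Both $P$ and $M$ are preserved by $(U,V)\mapsto(AU,VA^{-1})$ for invertible $A$, and by rescaling the neurons in hidden layers $2,\dots,L$. Infinitesimally, these operations produce any change in $U$ and in layers $3,\dots,L+1$. The equation $dP=0$ then determines the change in $V$, so they produce all of $\ker dP$. Splitting the generator of $A$ into antisymmetric and symmetric parts, each vector in $\ker dP$ has the form $\Omega\tc+S\tc$. Here $\Omega\in\mathfrak g$, and $S$ is a generator which is self-adjoint on $E$. Along the curve $\exp(sS)\tc$ the error is constant, and the second derivative of the regularizer at $s=0$ is $4\lambda\|S\tc\|^2$, as in \cite{KN}. So $X$ takes the value $4\|S\tc\|^2$ on this vector, proving (A2).

Finally, \eqref{eq:row} gives $dF=-\sum\gamma_j\,dc_j+O(\lambda)$ at $\tc$. Thus $\mu_j=\gamma_j+O(\lambda)$, which lies strictly between $0$ and $w_j=2\gamma_j$. In each layer $F$ is strongly convex and $c$ is affine, so the pivot is sharp.
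\end{proof}

We fix such a $\lambda$. The next lemma places a jammed zero on each side of the local minimum.

\begin{lemma}\label{lem:zeros}
Take $\zeta=0$ and a symmetric dataset with $\chi_*>0$ sufficiently small. Then the zeros of $g$ with least and greatest $\tau$ are, in some order, the orbits of $\theta(\chi_*)$ and $\theta(-\chi_*)$. Both are regular and jammed.
\end{lemma}

\begin{proof}
The orthogonal map $\mathcal Z$ fixes $\tc$ and normalizes $G$. It preserves the lines $\R\sigma$ and $\R\nu$, and having order three it fixes them pointwise. It therefore preserves $\tau$, the condition $\xi=0$, and the slice $R=I$. Since $(\xi,\tau)$ are coordinates on this slice of $M$, the curve $\xi=0$ in the slice consists of fixed points. This curve contains a representative of every zero of $g$.

The fixed directions in $D$ are spanned by the scalings of the individual layers and two further directions. These vary $\psi$ by changing only $u_1$, or only $v_1$, and they leave $t$ constant. Thus, at a fixed point, $g=0$ is equivalent to
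\begin{gather}
t\Phi_t+2\lambda n_i=0\qquad(1\le i\le L+1),\label{eq:scale}\\
\Phi_\psi+\frac{4\lambda|u_1|^2\psi}{1+\psi^2}=0,\qquad
\Phi_\psi+\frac{4\lambda|v_1|^2\psi}{1+\psi^2}=0 .\label{eq:twist}
\end{gather}
By \eqref{eq:scale} the $n_i$ are equal. If $\chi\ne0$, this implies $|u_1|\ne|v_1|$, so \eqref{eq:twist} gives $\psi=0$ and $\Phi_\psi=0$. Then \eqref{eq:phi} gives $t=t_*$ and $n_i=1$, and \eqref{eq:gain} gives $\chi=\pm\chi_*$. Conversely, both points $\theta(\pm\chi_*)$ solve the equations. Any other zero has $\chi=0$.

At $\tc$, the fixed directions in $D^\circ$ span the kernel of $d\chi$, and $d\tau$ vanishes on them. Hence $d\chi$ does not vanish along the curve $\xi=0$, and $\chi$ is strictly monotone in $\tau$ there, if the box is small. This identifies the two extreme zeros. They are jammed because $\partial F/\partial\chi=\Phi_t\,\partial t/\partial\chi\ne0$.

It remains to prove regularity. Modulo $G$, a vector in the kernel of $dg$ is tangent to the curve $\xi=0$, so it is a fixed direction. Differentiating the difference of the equations \eqref{eq:twist} gives $d\psi=0$. Either equation then gives $dt=0$, since $\Phi_{\psi t}\ne0$ by \eqref{eq:phi}. Now \eqref{eq:scale} gives $dn_i=0$, and \eqref{eq:gain} gives $d\chi=0$. So the vector is tangent to the orbit.
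\end{proof}

It remains to connect these lemmas with the algorithm.

\begin{proof}[Proof of theorem \ref{thm:main}]
Work in a neighborhood of $\Gamma$ on which no pre-activation other than the $c_j$ vanishes. Any piece meeting this neighborhood contains the whole part of $M$ inside it. So the local minimum in lemma \ref{lem:step} is feasible for the convex problem \eqref{eq:sub}, and is its unique solution. Suppose the sequence reaches $M$ within a small distance $\eta$ of $\tc$, and $\|p\|\le\eta^2$. By induction, lemmas \ref{lem:step} and \ref{lem:axis} show that from then on it is admissible and stays in the neighborhood.

For $i=1,2$, let $\ell_i$ be the linear functional on $E$ which vanishes on $E_i$ and equals $\langle\nu,\cdot\rangle$ on $\mathrm T_{\tc}M_0$. It is well defined, since these subspaces span $E$ and their intersection lies in $D^\circ$. It also vanishes on the blocks after the second. Let $B$ be the open ball of radius $r$ about $\tc$. Let $B'$ consist of the points $\tc+\Delta\in B$ for which
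\[
|\ell_1(\Delta)|,\quad|\ell_2(\Delta)|,\quad|dc_1(\tc)\Delta|
\]
all exceed $\delta r$. We fix $\delta>0$, independently of $r$, so that $B'$ has the required volume. Now take $r$ small, $\|p\|\le r^2$, and $\theta_0\in B'$.

In the blocks after the second, $f$ is smooth with gradient $O(d+\|p\|)$. By strong convexity, steps in those blocks have length of the same order, and they do not change $c$. Under the periodic rule, a block $i\in\{1,2\}$ is used within $T$ steps. Under the greedy rule, such a block is used first. Indeed, by \eqref{eq:sharp} and lemma \ref{lem:step} it reaches the value $f^\circ+O(r^2)$, while any other block leaves $f\ge f^\circ+\kappa_0\delta r-O(r^2)$.

In either case, the first such step reaches a point $\theta\in M$ within $\eta=Cr$ of $\tc$, for a constant $C\ge1$. The vector $\theta-\tc$ is within $O(r^2)$ of $\mathrm T_{\tc}M_0$, so
\begin{equation}\label{eq:landing}
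\tau(\theta)=\ell_i(\theta-\tc)+O(r^2)=\ell_i(\theta_0-\tc)+O(r^2).
\end{equation}
Fix $r$ small enough that this forces $|\tau(\theta)|>r^2+C_1\eta^2$.

Next choose $\chi_*>0$ so small that the symmetric dataset has $\|p\|<r^2$, its extreme zeros are within $\eta$ of $\tc$ with $|\tau_\pm|<r^2$, and $B$ contains a local minimum for all nearby $p$. By the implicit function theorem, each of the two regular zeros in lemma \ref{lem:zeros} persists as a locally unique orbit when $p$ is perturbed. Both remain regular and jammed. By compactness of the box, they also remain extreme. We obtain an open set of parameters $p$, with no symmetry required of the data. On this set, \eqref{eq:landing} and theorems \ref{thm:capture} and \ref{thm:rotation}(a) prove properties 1 and 3.

Every limit point has $g=0$. By \eqref{eq:growth} it is a local minimum in each block, and so a partial minimum on each piece containing it. Since it is jammed, $f$ has a negative derivative in some direction tangent to $M$. This is property 2.

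For property 4, choose $x$ so that $Ux=(3,0,0)$ at $\tc$. The second-layer pre-activation is then $v_0(21,-9,-9)$. After the half-turn $R=2\Pi-I$, the first layer rectifies $(-1,2,2)$ to $(0,2,2)$, and the second-layer pre-activation is $v_0(44,-16,-16)/3$. The predictions at these two points of $\Gamma$ have ratio $63/44>1.4$. The limit circle passes within $O(r)$ of both, which suffices when $r$ is small.

Finally, restrict to $0<\zeta<1$. By positive homogeneity, our objective is $\zeta^2$ times the ordinary objective \eqref{eq:objective}, with all inputs and labels divided by $\zeta$ and with weight decay $\lambda/\zeta^2$. These pairs form an open set $\mathcal O$. Layer-wise convex optimization for the ordinary objective is also such a sequence for ours, with matrices $\zeta^2A_k\preceq\beta I$. Replacing the test input by $x/\zeta$ completes the proof.
\end{proof}

We close this section with two remarks on the regularizer. For networks without biases, the parameter $\zeta$ is unnecessary, and rescaling the data gives the theorem for any prescribed $\lambda>0$.

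The theorem also holds for the unsquared regularizer $\lambda\|\theta\|$ used in \cite{RR}. Replace $\lambda$ by $\lambda/(2\sqrt{L+1})$ in \eqref{eq:residuals}, \eqref{eq:phi} and \eqref{eq:row}, and by $\lambda/(2\|\theta\|)$ in \eqref{eq:scale} and \eqref{eq:twist}. Equation \eqref{eq:scale} still makes the $n_i$ equal, and determines them smoothly from $t$ and $\psi$. The second derivative in lemma \ref{lem:pivot} changes by a positive factor. Near $\Gamma$ the norm is strongly convex in each block, because the other blocks are non-zero. The rest of the argument is unchanged.

\section{Convex functions}\label{sec:convex}

One might attribute theorem \ref{thm:main} to the non-convexity of the network. In fact, a shared boundary is enough.

\begin{theorem}\label{thm:convex}
There are strongly convex quadratics $q_-$ and $q_+$ on $\R^4\times\R^2$, and a non-empty open set of initial points, from which exact alternating minimization of $\max(q_-,q_+)$ has a whole circle of limit points.
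\end{theorem}

\begin{proof}
Identify $E$ with $\mathbb C^3$, with blocks $(z_1,z_2)$ and $z_3$. Let $SO(2)$ act by scalar multiplication. Put $\tc=(1,0,1)$ and
\begin{align*}
F_p&=|z_1-z_3|^2+|z_2|^2+2p|z_3|^2,\\
c&=|z_1+z_2|^2-2|z_3|^2+2\operatorname{Re}\bigl(\mathrm i\,\bar z_2(z_1-z_3)\bigr)+1 .
\end{align*}
We take $q_-=F_p-\frac p2c$ and $q_+=F_p+\frac{3p}2c$, for small $p>0$. Their quadratic parts are $O(p)$ perturbations of $F_0$, which is positive semidefinite with kernel $\mathbb C\tc$. At $\tc$ these parts take the values $5p/2$ and $p/2$, so both functions are strongly convex.

At $\tc$ we have $dc=2\operatorname{Re}(dz_1+dz_2)-4\operatorname{Re}dz_3$, which is non-zero on each block. Its kernel meets $\mathbb C\tc$ in the line $\mathrm i\R\tc$, and this line lies in $D^\circ$. Hence $\tc$ is a pivot. For $p>0$, define $\mu_1$ and $\mu_2$ on $M$ by $g_i=\nabla_iF_p+\mu_i\nabla_ic$. At $\tc$ we have $g=0$, $\mu_1=0$ and $\mu_2=p$. As the multipliers differ, $\tc$ is jammed.

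To check regularity, note that the derivative of $c$ under rotation of $z_3$ alone is $2\operatorname{Re}(\bar z_2z_3)$. Invariance of $F_p$ and $c$ therefore gives
\[
\langle g,\mathrm iz\rangle=2(\mu_2-\mu_1)\operatorname{Re}(\bar z_2z_3).
\]
So for $p>0$, every vector $\Delta\in\mathrm T_{\tc}M$ in the kernel of $dg$ has $\operatorname{Re}\Delta_2=0$. If regularity failed for arbitrarily small $p$, we would obtain in the limit a unit tangent vector $\Delta\perp\mathrm i\tc$, with $\operatorname{Re}\Delta_2=0$, in the kernel of $dg$ at $p=0$. The last condition says that $(\Delta_1-\Delta_3,\Delta_2)$ is a real multiple of $(1,1)$. That multiple must be zero. Thus $\Delta\in\mathbb C\tc\cap\mathrm T_{\tc}M=\mathrm i\R\tc$, a contradiction.

Now $\tc$ is a sharp pivot for $F_p+|c|=(F_p-c)+2[c]_+$. Replacing $F_p$ by $F_p-c$ changes neither $g$ nor the values on $M$. Alternate the steps of lemma \ref{lem:step} for this function, with $A=0$. By theorem \ref{thm:rotation}, a sequence starting in $\K^+$ sufficiently near $\tc$ stays as close as we wish to $G\tc$, and accumulates on that whole circle.

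A step in block $i$ ends on $M$ with $g_i=0$. If it starts sufficiently near $G\tc$, then it ends with $-p/2<\mu_i<3p/2$. At that point $F_p+\mu_ic$ is a convex combination of $q_-$ and $q_+$, agrees with their maximum, and has zero gradient in block $i$. The step is therefore the exact minimizer of $\max(q_-,q_+)$ in that block.

Finally, two exact steps define a continuous map on $E$. It sends a neighborhood of $\tc$ into $M$, and sends points of $\K^+$ near $\tc$ into $\K^+$. Since $\K^+$ is open in $M$, the conclusion holds on an open subset of $E$.
\end{proof}

\section{Conclusion}

Layer-wise convex optimization with weight decay always converges for one hidden layer, and can fail to converge at every greater depth. Since the failure occupies open sets, it has positive probability under any distributions of training problems and initial points having positive densities. Theorem \ref{thm:convex} shows that the smooth coupling assumed in the convergence theory of block methods is needed for the iterates to converge at all, even if the function is semialgebraic and strongly convex.

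Our examples are small and the analysis is local. We have not estimated how often rotation occurs in wide networks on natural data, nor treated the method which minimizes a layer globally over all pieces at once. In our examples the predictions on the training set do converge, and it remains open whether they always must.

\end{document}
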